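\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\cE}{\mathcal{E}}

\title{Count-Adaptive Batched Lipschitz Narrowing\\
Analyzed with a Single Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace{-1.2cm}

\begin{abstract}
Feng's Count-Adaptive BLiN algorithm has regret
$\widetilde{\mathcal O}_d(T^{(d_z+1)/(d_z+2)})$ and uses
$\mathcal O_d(\log\log T)$ batches, although it is not told the zooming
dimension $d_z$.  This note gives a simpler proof of that theorem, for the
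same algorithm and with no loss in any constant.  We cut the run where the
edge length falls to twice the critical radius.  Before the cut, one
inequality that does not involve $d_z$ bounds both the number of batches
and their cost.  After the cut, the schedule needs no analysis.  The
argument also shows that the factor $\log\log T$ in the regret is
unnecessary when $d_z>0$.
\end{abstract}

\section{Setup and relation to earlier results}

The model is that of Feng, Huang and Wang \cite{fhw}.  In round $t\le T$
the player pulls $x_t\in\A=[0,1]^d$ and earns $\mu(x_t)+\epsilon_t$, where
$\mu$ is $1$-Lipschitz for $\|\cdot\|_\infty$ and the $\epsilon_t$ are
independent standard Gaussians.  Rewards are revealed only at the end of a
batch, and the length of a batch may depend on the rewards of earlier
batches.  Fix a maximizer $x^\star$ of $\mu$, and write
\[
  \Delta_x=\mu(x^\star)-\mu(x)\in[0,1],
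  \qquad
  R(T)=\sum_{t=1}^T\Delta_{x_t}.
\]
The zooming number $N_r$ is the largest size of a packing of
$\{x:\Delta_x\le16r\}$ by disjoint open balls of radius $r/2$.  The
zooming dimension $d_z\ge0$ is the least exponent, and the zooming
constant $C_z$ the least corresponding constant, for which
\begin{equation}
  N_r\le C_zr^{-d_z},\qquad 0<r<1.
  \label{eq:zooming}
\end{equation}
Since $N_r\ge1$, letting $r\uparrow1$ shows that $C_z\ge1$.

The A-BLiN algorithm of \cite{fhw} reaches the optimal regret exponent in
$\mathcal O(\log\log T)$ batches when $d_z$ is given.  Feng \cite{feng}
proved that Algorithm~\ref{alg} does so without this information.  Its
parameters, for $T\ge3$, are
\[
  H=16\log T,
  \qquad
  a_0=\frac{d+1}{d+2},
  \qquad
  B_0=\max\left\{1,\left\lceil\frac{\log\log T}{\log(1/a_0)}\right\rceil\right\},
\]
so that $a_0^{B_0}\le1/\log T$.

\begin{algorithm}[H]
\caption{Count-Adaptive BLiN (CA-BLiN), from \cite{feng}}
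\label{alg}
\begin{algorithmic}[1]
\STATE Start from $r_0=1$, $\A_0^+=\{\A\}$ and $t_0=0$.  Throughout, write
$K_m=|\A_m^+|$ and $\gamma_m=HK_m/(Tr_m^2)$.
\FOR{$m=0,1,\ldots,B_0-1$}
  \STATE If $\gamma_m\ge1$, leave the loop.
  \STATE Let $q_m$ be the least power of two with
  $q_m^{d+2}\ge\gamma_m^{-1/2}$.  Put $r_{m+1}=r_m/q_m$ and
  $n_{m+1}=\lceil H/r_{m+1}^2\rceil$.
  \STATE Form $\A_{m+1}$ by cutting each cube of $\A_m^+$ into $q_m^d$
  cubes of edge length $r_{m+1}$.
  \STATE Put $L_{m+1}=K_mq_m^dn_{m+1}$.  If $L_{m+1}>T-t_m$, leave the
  loop.
  \STATE \textbf{Refinement batch:} pull $n_{m+1}$ arbitrary arms in each
  $C\in\A_{m+1}$.  At time $t_{m+1}=t_m+L_{m+1}$, compute their average
  reward $\wh\mu_{m+1}(C)$.
  \STATE Let $\A_{m+1}^+$ consist of the cubes whose average is within
  $4r_{m+1}$ of the largest average.
\ENDFOR
\STATE \textbf{Cleanup batch:} spend all remaining rounds on arbitrary
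arms in the latest surviving cubes.
\end{algorithmic}
\end{algorithm}

In \cite{feng}, $r_{m+1}$ is obtained by rounding
$r_m\gamma_m^{1/[2(d+2)]}$ down to a power of two.  This is exactly
$r_m/q_m$, because $r_m$ is itself a power of two.  Note that $q_m\ge2$,
since it is computed only when $\gamma_m<1$.

The proof in \cite{feng} follows the branches of the algorithm.  With
$\rho$ the critical radius defined below, it sets aside the case
$\rho\ge1$, bounds refinement batches separately above and below $\rho$,
and proves a regret estimate for each of the three ways into Cleanup.  We
need none of these cases.  Above the threshold $2\rho$, the survivor count
is at most the fixed number $T\rho^2/H$, and this is all we use about the
zooming dimension.  The rounds below the threshold are charged together,
whichever batches they belong to.  In addition, the concentration event
over data-dependent cubes is replaced by a union bound over a fixed family
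of intervals, which gives a smaller failure probability.

Several ingredients are inherited, and we prove them where they are used.
The elimination and packing arguments come from \cite{fhw}.  The radius
$\rho$, the estimate of $L_{m+1}$ and the idea of contracting $r_m/\rho$
come from \cite{feng}; similar recursions underlie the grids of
\cite{perchet,gao}.  Charging all small gaps at once is standard in
zooming analyses \cite{ksu}, and union bounds over all time intervals are
familiar from nonstationary bandits \cite{ago}.  The regret and batch
bounds below rely on no cited result.  As in \cite{feng}, the matching
lower bound on the number of batches is quoted from \cite{fhw}.

\section{Regret and number of batches}

The following statement contains Theorem~1 of \cite{feng}, which asserts
the outer inequality in \eqref{eq:main} with probability at least
$1-2T^{-7}$.

\begin{theorem}[Regret and batch complexity of CA-BLiN]
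\label{thm:main}
Let $T\ge3$ and $\rho=(HC_z/T)^{1/(d_z+2)}$.  Algorithm~\ref{alg} uses at
most $B_0+1=\mathcal O_d(\log\log T)$ batches, and with probability at
least $1-T^{-13}$,
\begin{equation}
  R(T)\le(2^{d+6}B_0+16)\,T\rho\le2^{d+6}(B_0+1)\,T\rho.
  \label{eq:main}
\end{equation}
Here
$T\rho=C_z^{1/(d_z+2)}\,T^{\frac{d_z+1}{d_z+2}}\,(16\log T)^{1/(d_z+2)}$.
Thus the optimal regret exponent $(d_z+1)/(d_z+2)$ is reached without
knowledge of $d_z$ or $C_z$, using a number of batches of optimal order.
\end{theorem}

\begin{proof}
We begin with the gaps and the number of the surviving cubes.  We then
count and bound the batches that start above the threshold $2\rho$, and
add the remaining rounds at the end.

Say that the run is in \emph{state} $m$ once it has completed $m$
refinement batches.  Only states that are reached are considered, so
$0\le m\le B_0$.  From state $m$ the algorithm plays exactly one batch,
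either a refinement or a possibly empty Cleanup, inside the cubes of
$\A_m^+$.  Hence there are at most $B_0+1$ batches.  Let $\tau_m$ be the
length of the batch played from state $m$, so that $\sum_m\tau_m=T$.

\paragraph{Surviving cubes.}
Renumber the pulls within each refinement batch cube by cube.  This order
is fixed before the noise of the batch is drawn, so the renumbered
$\epsilon_1,\ldots,\epsilon_T$ are still independent standard Gaussians.
Write $\bar\epsilon_I$ for their average over an interval
$I\subseteq\{1,\ldots,T\}$.  Let $\cE$ be the event that
\[
  \bar\epsilon_I-\bar\epsilon_J\le2\sqrt{H/n}
  \qquad\text{for all $n$ and all disjoint intervals $I,J$ of length $n$.}
\]
Each difference is a centered Gaussian of variance $2/n$, so it violates
its bound with probability at most $e^{-H}=T^{-16}$.  There are at most
$T^3$ ordered pairs $(I,J)$, and therefore $\Pr(\cE)\ge1-T^{-13}$.  We
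assume $\cE$ from now on.

In refinement batch $m$, the noise averages of any two cubes differ by at
most $2\sqrt{H/n_m}\le2r_m$, and $\mu$ varies by at most $r_m$ on each
cube.  So if $C^\star\in\A_m$ contains $x^\star$, then
\[
  \bigl|\wh\mu_m(C^\star)-\wh\mu_m(C)-\Delta_x\bigr|\le4r_m
  \qquad(x\in C\in\A_m).
\]
Taking for $C$ the cube with the largest average, and using
$\Delta_x\ge0$, we see that $C^\star$ survives.  By induction, every
refinement batch has such a cube $C^\star$.  Taking for $C$ any survivor
gives $\Delta_x\le8r_m$.  The interiors of the survivors are then disjoint
open balls of radius $r_m/2$ in $\{x:\Delta_x\le16r_m\}$, so
$K_m\le N_{r_m}$.  With \eqref{eq:zooming}, we obtain
\begin{equation}
  \Delta_x\le8r_m\quad(x\in C\in\A_m^+),
  \qquad
  K_m\le C_zr_m^{-d_z}.
  \label{eq:survivors}
\end{equation}
This holds in state $0$ as well, since $\Delta_x\le1$ and $C_z\ge1$.

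\paragraph{States above the threshold.}
Call state $m$ \emph{coarse} if $r_m>2\rho$.  In a coarse state,
\eqref{eq:survivors} gives $K_m\le C_z\rho^{-d_z}=T\rho^2/H$, that is,
\begin{equation}
  \sqrt{\gamma_m}\le\frac{\rho}{r_m}<1.
  \label{eq:key}
\end{equation}

Fix a coarse state $m$.  Edge lengths decrease, so \eqref{eq:key} also
holds in all earlier states.  In state $0$ it gives
$r_0/\rho\le\sqrt{T/H}\le\sqrt T$.  In a state $j<m$ it gives
$q_j^{d+2}\ge r_j/\rho$, and hence $r_{j+1}/\rho\le(r_j/\rho)^{a_0}$.
Therefore
\[
  2<\frac{r_m}{\rho}\le T^{a_0^m/2}.
\]
Since $T^{a_0^{B_0}/2}\le\sqrt e<2$, this forces $m<B_0$.  In particular,
at most $B_0$ states are coarse.

Because $m<B_0$ and $\gamma_m<1$, the algorithm goes on to compute
$L_{m+1}$, and $\tau_m=\min\{L_{m+1},T-t_m\}$.  The minimality of $q_m$
gives $q_m^{d+2}\le2^{d+2}\gamma_m^{-1/2}$, so
\begin{equation}
  \tau_m
  \le K_mq_m^d\left\lceil\frac{Hq_m^2}{r_m^2}\right\rceil
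  \le2T\gamma_mq_m^{d+2}
  \le2^{d+3}T\sqrt{\gamma_m}.
  \label{eq:length}
\end{equation}
By \eqref{eq:key}, it follows that $8r_m\tau_m\le2^{d+6}T\rho$.

\paragraph{Total regret.}
By \eqref{eq:survivors}, a pull made from state $m$ costs at most $8r_m$,
which is at most $16\rho$ unless the state is coarse.  Hence
\[
  R(T)\le\sum_{m\text{ coarse}}8r_m\tau_m+16\rho T
  \le(2^{d+6}B_0+16)\,T\rho,
\]
which is \eqref{eq:main}.  The complement of $\cE$ adds at most $T^{-12}$
to $\E[R(T)]$, because $R(T)\le T$ always.

\paragraph{Comparison with the lower bound.}
Put $\theta=1/(d_z+2)$.  Theorem~3 of \cite{fhw} states that, for
$d_z\le d$ and any policy with $B$ adaptively chosen batches, some
instance of zooming dimension $d_z$ has
\[
  \E[R(T)]\ge\frac{1}{512B^2}\,T^{(1-\theta)/(1-\theta^B)}.
\]
If $B\le\log\log T/(2\log(d+2))$, then $\theta^B\ge(\log T)^{-1/2}$, and
the right-hand side is at least
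$T^{1-\theta}e^{\sqrt{\log T}/2}/(512B^2)$.  For large $T$ this exceeds
$T^{1-\theta}$ by more than any fixed power of $\log T$.  So the order
$\log\log T$ cannot be lowered; see also Corollary~1 of \cite{fhw}.
\end{proof}

\begin{remark}
When $d_z>0$, the sum over coarse states is geometric.  Indeed,
\eqref{eq:survivors} gives $\sqrt{\gamma_m}\le(\rho/r_m)^{1+d_z/2}$, so
\eqref{eq:length} yields $8r_m\tau_m\le2^{d+6}T\rho\,(\rho/r_m)^{d_z/2}$
in every coarse state.  Each refinement at least halves the edge length,
so the $k$th smallest coarse edge length exceeds $2^k\rho$.  Summing over
$k\ge1$ shows that, on $\cE$,
\[
  R(T)\le\left(\frac{2^{d+6}}{2^{d_z/2}-1}+16\right)T\rho,
\]
with no factor $\log\log T$.
\end{remark}

\end{document}
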